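# A critical penalty decay for distributed dual proximal minimization over fixed directed networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how far square-summability of the penalty coefficients can be relaxed in the distributed dual proximal algorithm of Falsone and Prandini. Problems are convex, with compact local sets and with primal and dual solutions. The weight matrix $W$ is fixed, irreducible and doubly stochastic with positive diagonal, and the coefficients decrease as $k^{-1/2}(\log k)^{-\beta}$, $\beta\ge0$. Let $\omega$ be the half-angle of the smallest sector containing the numerical range of $I-W$. If $\beta>\omega/\pi$, we prove that the multipliers converge on every problem. If $\beta<\omega/\pi$, we construct a strictly feasible problem, of dimension depending on $W$ and $\beta$, on which they converge from no initialization. In particular, coefficients of order $1/\sqrt{k}$ can fail for every non-symmetric $W$. With $N\ge3$ agents, the worst-case critical exponent is $1/2-1/N$.**

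***Index Terms*—Optimization algorithms, distributed control, directed networks**

## I. Introduction

This letter concerns agents that minimize the sum of their private convex costs under a shared linear constraint, exchanging information only with their neighbors (*Constraint-Coupled Problem* – CCP). In the algorithm of Falsone and Prandini [1], each agent keeps an estimate of the Lagrange multiplier, averages it with those of its neighbors, and takes a proximal step with penalty coefficient $c_k$. The estimates converge to one optimal multiplier if $c_k$ is non-increasing and square-summable but not summable. Since the constraint violation of the recovered solution scales as $1/\sum_{s<k}c_s$, it is natural to ask how slowly $c_k$ may vanish before this convergence is lost.

Square-summability is also the standard requirement in the subgradient and proximal methods on which [1] builds, see [2]–[4]. It can be dropped if one only wants to approach a bounded optimal set [5]. Recent last-iterate analyses, such as [6], bound objective values. Neither kind of result tells whether the estimates settle at a point. Tracking methods [7], [8] converge with a constant coefficient, but they exchange additional variables and use symmetric weights.

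With symmetric weights, the iteration in [1] can be read as a quadratic penalty method for the consensus constraint. The summability condition in the theory of such methods [9] then amounts again to $\sum_k c_k^2<\infty$, and its refinement in [10] depends on the problem data. We are not aware of a sharp condition for non-symmetric weights, where this reading is unavailable.

Here we show that, for fixed doubly stochastic weights $W$ and coefficients of order $k^{-1/2}(\log k)^{-\beta}$, the answer is set by the sector angle $\omega$ of the Laplacian $I-W$. This angle is known from the phase analysis of synchronization [11], and it governs the order of cyclic monotonicity of a linear map [12]. We prove that the critical exponent is $\beta=\omega/\pi$. The counterexample works for each non-symmetric $W$, and the matching convergence theorem holds for any number of coupling constraints. The case of equality is not settled. Table I collects the consequences.

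**TABLE I.** Convergence of the multipliers for non-increasing $c_k$ of order $k^{-1/2}(\log k)^{-\beta}$, $\beta\ge0$. Entries without a citation are proved here.

| Class of networks | Always holds | Can fail |
|---|---|---|
| Time-varying, as in [1] | $\beta>1/2$ [1] | $\beta<1/2$ |
| Fixed, any size | $\beta\ge1/2$ | $\beta<1/2$ |
| Fixed, $N\ge3$ agents | $\beta>1/2-1/N$ | $\beta<1/2-1/N$ |
| One given matrix $W$ | $\beta>\omega/\pi$ | $\beta<\omega/\pi$ |

Several of our tools come from other areas. The convergence proof uses a fractional multiplier of Zames–Falb type [13]. The counterexample follows a rough curve, built by distributing a geometric sequence of frequencies over finitely many coordinates, in the spirit of [14], [15]. Its cross terms are removed by frequency ordering, as in [16]. The closest constructions we know are the irregular vertical curves in the Heisenberg group of [17], [18].

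Section II states the problem, and Section III presents the algorithm and our results. Section IV evaluates the critical exponent on ring networks, and Section V concludes. The main proofs are in the Appendix.

## II. Constraint-Coupled Optimization

Consider $N\ge2$ agents with decisions $x_i\in\mathbb R^{n_i}$ and the program

$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N A_ix_i=b,\tag{$\mathcal P$}
$$

where $b\in\mathbb R^p$. Its dual is

$$
\max_{\lambda\in\mathbb R^p}\ \sum_{i=1}^N\varphi_i(\lambda),\tag{$\mathcal D$}
$$

with

$$
\varphi_i(\lambda)=\min_{x_i\in X_i}f_i(x_i)+\lambda^\top\big(A_ix_i-\tfrac bN\big).\tag{1}
$$

We keep the hypotheses of [1] on the data.

**Assumption 1** (Convex data). *Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and each $X_i$ is convex and compact.* □

**Assumption 2** (Solvability). *Both $\mathcal P$ and $\mathcal D$ have optimal solutions.* □

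By the minimax theorem, the two problems have the same value $f^\star$. We call $\mathcal P$ *strictly feasible* if $b$ lies in the interior of $\sum_iA_iX_i$.

## III. Critical Penalty Decay

We first recall the algorithm and define the angle of a network. We then state two geometric facts about this angle, followed by the main theorems.

### A. Distributed Computation Framework

Agent $i$ gives weight $w_{ij}\ge0$ to the estimate of agent $j$.

**Assumption 3** (Fixed network). *The matrix $W=[w_{ij}]$ is constant, doubly stochastic and irreducible, with positive diagonal.* □

This is the time-invariant case of [1, Assumptions 3 and 5]. For the coefficients, we replace square-summability by mere decay.

**Assumption 4** (Vanishing penalty). *The sequence $\{c_k\}_{k\ge0}$ is positive and non-increasing, $c_k\to0$, and $t_k=\sum_{s<k}c_s\to\infty$.* □

Starting from any $\lambda_{i,0}\in\mathbb R^p$, the algorithm of [1] performs

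$$
\ell_{i,k}=\textstyle\sum_{j}w_{ij}\lambda_{j,k},\tag{2a}
$$

$$
x_{i,k+1}\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\ell_{i,k}^\top A_ix_i+\tfrac{c_k}2\big\|A_ix_i-\tfrac bN\big\|^2,\tag{2b}
$$

$$
\lambda_{i,k+1}=\ell_{i,k}+c_k\big(A_ix_{i,k+1}-\tfrac bN\big),\tag{2c}
$$

and returns the averages $\hat x_{i,k}=t_k^{-1}\sum_{s<k}c_sx_{i,s+1}$. The optimality condition of (2b) says that each agent best responds to its updated multiplier (cf. [1, Eq. (6a)]):

$$
x_{i,k+1}\in\operatorname*{argmin}_{x_i\in X_i}\ f_i(x_i)+\lambda_{i,k+1}^\top A_ix_i.\tag{3}
$$

Bold symbols stack the vectors of all agents, and $N\times N$ matrices act on them blockwise. Let $\boldsymbol r(\boldsymbol x)$ have blocks $A_ix_i-b/N$, and put $\boldsymbol r_k=\boldsymbol r(\boldsymbol x_k)$. Then

$$
\boldsymbol\lambda_{k+1}=W\boldsymbol\lambda_k+c_k\boldsymbol r_{k+1}.\tag{4}
$$

Summing over agents and iterations gives

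$$
\sum_iA_i\hat x_{i,k}-b=\frac1{t_k}\sum_i(\lambda_{i,k}-\lambda_{i,0}).\tag{5}
$$

Set $L=I-W$, $J=\mathbf 1\mathbf 1^\top/N$ and $\sigma=\|W-J\|$. Since $W^\top W$ is stochastic, irreducible and positive semidefinite, $\sigma<1$. The *angle* of the network is

$$
\omega=\max\big\{|\arg(\mu^*L\mu)|:\ \mu\in\mathbb C^N,\ J\mu=0,\ \|\mu\|=1\big\}.\tag{6}
$$

For these vectors $|\mu^*L\mu-1|\le\sigma$, so $\omega<\pi/2$. Because $LJ=JL=0$, all values $\mu^*L\mu$ with $\mu\in\mathbb C^N$ lie in the closed sector of half-angle $\omega$ about the positive real axis. Moreover, $\omega=0$ if and only if $W$ is symmetric.

### B. Main Results

The following heuristic motivates the analysis. For small $c_k$, the multipliers differ from consensus by some $c_k\boldsymbol u$, and (4) gives $\boldsymbol r_k\approx L\boldsymbol u$. Let $\boldsymbol u^n$ be this profile when $\log k\approx n$. At the current local prices, the agents save $c_k\langle\boldsymbol u^n,L(\boldsymbol u^m-\boldsymbol u^n)\rangle$ by not moving to a later profile $m$. If they save at least $c_ka_n$ against all later profiles, they can sustain a constraint violation of that order. This shifts the mean multiplier by about $a_nkc_k^2\approx a_nn^{-2\beta}$.

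Convergence thus depends on how slowly $a_n$ can decay. The next two propositions give matching answers.

**Proposition 1** (Bound on the savings). *Under Assumption 3, let $0<\theta<1-2\omega/\pi$. Given a bounded sequence $\{\boldsymbol u^n\}_{n\ge1}$ in $(\mathbb R^p)^N$, define $a_n=\inf_{m>n}\langle\boldsymbol u^n,L(\boldsymbol u^m-\boldsymbol u^n)\rangle$. Then $\sum_{n\le M}\max\{a_n,0\}=O(M^{1-\theta})$.* □

**Proposition 2** (A curve with large savings). *Under Assumption 3, let $1-2\omega/\pi<\theta<1$. There exist an integer $q$, a bounded curve $\boldsymbol u:[0,1]\to(\mathbb R^q)^N$, and compact convex sets $Y_i\subset\mathbb R^q$ with $0\in\operatorname{int}\sum_iY_i$, such that $\boldsymbol\rho=L\boldsymbol u$ satisfies, for every agent $i$,*

$$
\langle u_i(s),\rho_i(s')-\rho_i(s)\rangle\ge(s'-s)^\theta,\qquad 0\le s<s'\le1,\tag{7a}
$$

$$
\langle u_i(s),\xi-\rho_i(s)\rangle\ge1,\qquad 0\le s\le1,\ \ \xi\in Y_i.\tag{7b}
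$$

□

Proposition 1 lets us extend the conclusions of [1] beyond square-summable coefficients.

**Theorem 1** (Convergence). *Under Assumptions 1–4, suppose that*

$$
\limsup_{k\to\infty}\ c_k\sqrt k\,(\log k)^\beta<\infty\quad\text{for some }\beta>\omega/\pi.
$$

*Then the sequences $\{\lambda_{i,k}\}_{k\ge0}$ converge to a common optimal solution of $\mathcal D$, and every limit point of $\{\hat{\boldsymbol x}_k\}_{k\ge1}$ solves $\mathcal P$.* □

Proposition 2 leads to our main result, which shows that this exponent cannot be lowered.

**Theorem 2** (Non-convergence). *Under Assumptions 3 and 4, suppose that*

$$
\liminf_{k\to\infty}\ c_k\sqrt k\,(\log k)^\beta>0\quad\text{for some }0\le\beta<\omega/\pi.
$$

*Then there is a strictly feasible problem satisfying Assumptions 1 and 2 whose dual optimal set is a segment of length $2$, and such that, for every initialization and every agent $i$, the set of limit points of $\{\lambda_{i,k}\}_{k\ge0}$ is that entire segment.* □

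**Remark 1** (Scope of the example). *The problem in Theorem 2 depends on $W$ and $\{c_k\}$, and its number of coupling constraints depends only on $W$ and $\beta$. Its local sets are not polyhedral. The multipliers do reach consensus and approach the optimal set, but they cross it infinitely often.* □

## IV. Ring Network Example

Place $N\ge3$ agents on a ring. Each gives weight $a\ge0$ to its successor and $a'\ge0$ to its predecessor, with $0<a+a'<1$. Then $L$ is circulant, hence normal, with eigenvalues

$$
(a+a')\big(1-\cos\tfrac{2\pi j}N\big)-\imath(a-a')\sin\tfrac{2\pi j}N,\qquad j=0,\dots,N-1,
$$

where $\imath^2=-1$. The numerical range is their convex hull, so

$$
\tan\omega=\frac{|a-a'|}{a+a'}\cot\frac\pi N.\tag{8}
$$

By Theorem 2, any imbalance $a\ne a'$ makes $c_k=1/\sqrt{k+1}$ fail on some problem, even if all links are bidirectional. Scaling $a$ and $a'$ by a common factor changes the mixing time but leaves the critical exponent unchanged.

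For the one-way ring, $a'=0$, we get $\omega=\pi/2-\pi/N$. No network with $N$ agents has a larger angle. Indeed, by Birkhoff's theorem $L$ is a convex combination of matrices $I-P$ with $P$ a permutation matrix. Each of these is a direct sum of Laplacians of cycles of length at most $N$, and the sector of half-angle $\pi/2-\pi/N$ is a convex cone. Theorems 1 and 2 therefore give the following.

**Corollary 1** (Worst-case network). *Let $c_k=\gamma(k+2)^{-1/2}(\log(k+2))^{-\beta}$ with $\gamma>0$ and $\beta\ge0$. For $N\ge3$ agents, the multipliers converge for all problems and networks satisfying Assumptions 1–3 if $\beta>1/2-1/N$, and this is false if $\beta<1/2-1/N$. They converge for all such problems and networks of all sizes if and only if $\beta\ge1/2$.* □

On this scale square-summability means $\beta>1/2$. For fixed networks of $N$ agents, the threshold in [1] can thus be lowered by exactly $1/N$.

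## V. Conclusions

For fixed doubly stochastic weights, we have found the critical logarithmic correction to the penalty decay $1/\sqrt k$ for convergence of the multipliers in the distributed dual proximal algorithm. Its exponent is the sector angle of the network Laplacian divided by $\pi$. We have not settled the case $\beta=\omega/\pi$, nor the critical exponent for a prescribed number of coupling constraints.

## References

[1] A. Falsone and M. Prandini, "A distributed dual proximal minimization algorithm for constraint-coupled optimization problems," *IEEE Control Systems Letters*, vol. 5, no. 1, 2021.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Transactions on Automatic Control*, vol. 55, no. 4, 2010.

[3] K. Margellos, A. Falsone, S. Garatti, and M. Prandini, "Distributed constrained optimization and consensus in uncertain networks via proximal minimization," *IEEE Transactions on Automatic Control*, vol. 63, no. 5, 2018.

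[4] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, vol. 84, 2017.

[5] S. Liu, Z. Qiu, and L. Xie, "Convergence rate analysis of distributed optimization with projected subgradient algorithm," *Automatica*, vol. 83, 2017.

[6] H. Wu, C. Yin, Y. Dai, and L. Wang, "Optimal last-iterate rates for the projected decentralized stochastic subgradient method," arXiv:2611.11992, 2026.

[7] A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, "Tracking-ADMM for distributed constraint-coupled optimization," *Automatica*, vol. 117, 2020.

[8] A. Falsone and M. Prandini, "Augmented Lagrangian Tracking for distributed optimization with equality and inequality coupling constraints," *Automatica*, vol. 157, 2023.

[9] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *Journal of Differential Equations*, vol. 248, 2010.

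[10] H. Attouch, A. Cabot, and M.-O. Czarnecki, "Asymptotic behavior of nonautonomous monotone and subgradient evolution equations," *Transactions of the American Mathematical Society*, vol. 370, 2018.

[11] D. Wang, W. Chen, and L. Qiu, "Synchronization of diverse agents via phase analysis," *Automatica*, vol. 159, 2024.

[12] E. Asplund, "A monotone convergence theorem for sequences of nonlinear mappings," in *Nonlinear Functional Analysis*. American Mathematical Society, 1970.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, 1968.

[14] J.-P. Kahane, "Hélices et quasi-hélices," in *Mathematical Analysis and Applications, Part B*. Academic Press, 1981.

[15] P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bulletin de la Société Mathématique de France*, vol. 111, 1983.

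[16] J. Unterberger, "Hölder-continuous rough paths by Fourier normal ordering," *Communications in Mathematical Physics*, vol. 298, 2010.

[17] A. Kozhevnikov, "Rugosité des lignes de niveau des applications différentiables sur le groupe d'Heisenberg," arXiv:1110.3634, 2011.

[18] G. Antonelli and R. Young, "Vertical curves and vertical fibers in the Heisenberg group," preprint, 2024.

## Appendix

Throughout, $C$ is a positive constant that may change from line to line and does not depend on running indices or curve parameters. Auxiliary symbols are local to each proof.

Let $Q(\boldsymbol u)=\|\boldsymbol u\|^2-\|W\boldsymbol u\|^2$. This convex quadratic form depends only on $(I-J)\boldsymbol u$ and satisfies

$$
Q(\boldsymbol u)\ge(1-\sigma^2)\|(I-J)\boldsymbol u\|^2,\qquad Q(\boldsymbol u)+\|L\boldsymbol u\|^2=2\langle\boldsymbol u,L\boldsymbol u\rangle.\tag{A.9}
$$

If $\boldsymbol u^+=W\boldsymbol u+c\boldsymbol r$, expanding $\|\boldsymbol u^+-c\boldsymbol r\|^2$ gives

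$$
\|\boldsymbol u^+\|^2-\|\boldsymbol u\|^2=2c\langle\boldsymbol u^+,\boldsymbol r\rangle-Q(\boldsymbol u)-c^2\|\boldsymbol r\|^2.\tag{A.10}
$$

Finally, (4) and compactness of the local sets imply

$$
\|(I-J)\boldsymbol\lambda_{k+1}\|\le\sigma\|(I-J)\boldsymbol\lambda_k\|+Cc_k,\tag{A.11}
$$

so $(I-J)\boldsymbol\lambda_k\to0$. The same bound holds for any subset of the $p$ multiplier coordinates.

### Proof of Proposition 1 (Bound on the Savings)

For $|x|\le1$, the binomial series gives $(1-x)^\theta=1-\sum_{j\ge1}h_jx^j$, where $h_j>0$, $\sum_jh_j=1$ and $h_j\le Cj^{-1-\theta}$. Put $\tilde{\boldsymbol u}^n=\boldsymbol u^n$ for $1\le n\le M$ and $\tilde{\boldsymbol u}^n=0$ otherwise, and let $U(\tau)=\sum_n\tilde{\boldsymbol u}^n\mathrm e^{-\imath n\tau}$. By Parseval's identity,

$$
\sum_{n\le M}\Big\langle\boldsymbol u^n,L\Big(\boldsymbol u^n-\sum_jh_j\tilde{\boldsymbol u}^{n+j}\Big)\Big\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[(1-\mathrm e^{\imath\tau})^\theta\,U^*LU\big]\,d\tau\ \ge0.
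$$

The inequality holds because the two factors lie in sectors of half-angles $\pi\theta/2$ and $\omega$, whose sum is less than $\pi/2$. Therefore

$$
\begin{aligned}
\sum_{n\le M}a_n&\le\sum_{n\le M}\sum_{j\ge1}h_j\langle\boldsymbol u^n,L(\boldsymbol u^{n+j}-\boldsymbol u^n)\rangle\\
&\le\sum_{n\le M}\ \sum_{j>M-n}h_j\langle\boldsymbol u^n,L\boldsymbol u^{n+j}\rangle\le C\sum_{l=1}^Ml^{-\theta}\le CM^{1-\theta},
\end{aligned}
$$

where $C$ depends only on $\theta$ and on a bound for $\|\boldsymbol u^n\|$.

Now delete from the sequence all terms with $n\le M$ and $a_n<0$. The remaining infima can only increase. Applying the bound to the new sequence proves the claim. □

### Proof of Proposition 2 (A Curve with Large Savings)

*Step 1: Giving every agent nearly the same phase.* By (6), after scaling and possibly conjugating, some $\mu\in\mathbb C^N$ satisfies $\mu^*L\mu=N\mathrm e^{-\imath\omega}$. The vector with entries $\mathrm e^{-\imath\omega}-\overline{\mu_i}(L\mu)_i$ has zero sum, so it equals $L\nu$ for some $\nu\in\mathbb C^N$. For $R>0$ set $m_i=(\mu_i,R+\nu_i/R)\in\mathbb C^2$. Then

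$$
\zeta_i:=\sum_jL_{ij}m_i^*m_j=\mathrm e^{-\imath\omega}+R^{-2}\,\overline{\nu_i}(L\nu)_i.
$$

We use the classical integral

$$
\mathcal I=\int_0^\infty(\mathrm e^{\imath x}-1)x^{-1-\theta}dx=\Gamma(-\theta)\mathrm e^{-\imath\pi\theta/2}.
$$

Since $\Gamma(-\theta)<0$ and $\pi/2<\omega+\pi\theta/2<\pi$, we have $\operatorname{Re}(\mathrm e^{-\imath\omega}\mathcal I)>0$. Fix $R$ so large that $\operatorname{Re}(\zeta_i\mathcal I)>0$ for all $i$.

*Step 2: Choosing the frequencies.* For $\Lambda>1$ and $\delta>0$, the quantity

$$
\delta^{-\theta}\log\Lambda\sum_{j\in\mathbb Z}\Lambda^{-j\theta}(\mathrm e^{\imath\Lambda^j\delta}-1)
$$

is a Riemann sum, with mesh $\log\Lambda$, of $x\mapsto\mathrm e^{-\theta x}(\exp(\imath\mathrm e^x)-1)$. This function is continuous, decays exponentially at both ends of $\mathbb R$, and has integral $\mathcal I$. The sum therefore tends to $\mathcal I$ as $\Lambda\downarrow1$, uniformly in $\delta$.

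The terms with $j<j_0$ contribute at most $\delta\sum_{j<j_0}\Lambda^{j(1-\theta)}$ to the modulus of the series. Taking first $\Lambda$ close to $1$ and then $j_0$ sufficiently negative, we obtain $\varepsilon>0$ with

$$
\operatorname{Re}\Big[\zeta_i\sum_{j\ge j_0}\Lambda^{-j\theta}(\mathrm e^{\imath\Lambda^j\delta}-1)\Big]\ge3\varepsilon\delta^\theta\tag{A.12}
$$

for all $i$ and $0<\delta\le1$. From now on, frequency indices are at least $j_0$.

*Step 3: Reducing to finite dimension.* Let $g_j(s)=\Lambda^{-j\theta/2}\mathrm e^{\imath\Lambda^js}$. Given an integer $d\ge1$, let $G(s)\in\mathbb C^d$ have one entry for each residue class modulo $d$, equal to the sum of $g_j(s)$ over that class. Write $j\prec l$ if $j<l$ and $j\equiv l\pmod d$, and define

$$
H(s)=\sum_{j\prec l}\overline{g_j(s)}\,g_l(s).
$$

These series converge absolutely and uniformly. Let $\Delta$ denote the increment from $s$ to $s'=s+\delta$. The product rule for increments gives

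$$
G(s)^*\Delta G-\Delta H=\sum_j\Lambda^{-j\theta}(\mathrm e^{\imath\Lambda^j\delta}-1)+\sum_{j\prec l}\Big[\overline{g_l(s)}\,\Delta g_j-\overline{\Delta g_j}\,g_l(s')\Big].\tag{A.13}
$$

We have $|\Delta g_j|\le\Lambda^{-j\theta/2}\min\{2,\Lambda^j\delta\}$. Splitting at $\Lambda^j\delta=1$ also shows that

$$
\sum_j\Lambda^{-j\alpha}\min\{2,\Lambda^j\delta\}\le C\delta^\alpha,\qquad\alpha\in\{\theta/2,\theta\}.
$$

The last sum in (A.13) thus has modulus at most $C\delta^\theta/(\Lambda^{d\theta/2}-1)$, with $C$ independent of $d$. By (A.12), for $d$ large enough,

$$
\operatorname{Re}\big[\zeta_i(G(s)^*\Delta G-\Delta H)\big]\ge2\varepsilon\delta^\theta.\tag{A.14}
$$

Moreover, $|\Delta H|\le2\sum_j|\Delta g_j|\sum_l\Lambda^{-l\theta/2}\le C\delta^{\theta/2}$.

*Step 4: The curve and the sets.* Irreducibility gives $L_{ii}>0$. For large $D$, put

$$
h_i(s)=\sqrt{\tfrac2{L_{ii}}\big(D-\operatorname{Re}[\zeta_iH(s)]\big)},\qquad u_i(s)=\big(m_i\otimes G(s),\ h_i(s)\mathsf n_i\big),
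$$

where $\mathsf n_i$ is the $i$-th unit vector of $\mathbb R^N$. We identify $\mathbb C^{2d}\times\mathbb R^N$ with $\mathbb R^q$, $q=4d+N$. Then

$$
\begin{aligned}
\langle u_i(s),\Delta\rho_i\rangle&=\operatorname{Re}[\zeta_iG(s)^*\Delta G]+L_{ii}h_i(s)\Delta h_i\\
&=\operatorname{Re}\big[\zeta_i(G(s)^*\Delta G-\Delta H)\big]-\tfrac{L_{ii}}2(\Delta h_i)^2.
\end{aligned}
$$

Here $(\Delta h_i)^2\le C|\Delta H|^2/D\le C\delta^\theta/D$, with $C$ independent of $D$. By (A.14), we can fix $D$ so that the displayed quantity is at least $\varepsilon\delta^\theta$, and so that $h_i(s)\ge0.9\|u_i(s)\|\ge1$ for all $i$ and $s$. Multiplying $\boldsymbol u$ by $\varepsilon^{-1/2}$ gives (7a).

Let $Y_i$ be the closed ball with center $(0,M\mathsf n_i)$ and radius $0.8M$. For $\xi\in Y_i$ we have $\langle u_i(s),\xi\rangle\ge0.1M\|u_i(s)\|$, which gives (7b) for large $M$. The sum of these balls has a center of norm $M\sqrt N$ and radius $0.8MN>M\sqrt N$. Its interior therefore contains $0$. □

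### Proof of Theorem 1 (Convergence)

Fix optimal solutions $\boldsymbol x^\star$ and $\lambda^\star$. Let $\boldsymbol e_k$ have blocks $\lambda_{i,k}-\lambda^\star$, and define

$$
F(\boldsymbol x)=\sum_i\Big[f_i(x_i)+\lambda^{\star\top}\big(A_ix_i-\tfrac bN\big)\Big]-f^\star.
$$

On $X=\prod_iX_i$, this function is convex and nonnegative, and $F(\boldsymbol x^\star)=0$. By (3), for every $\boldsymbol x\in X$,

$$
F(\boldsymbol x_{k+1})+\langle\boldsymbol e_{k+1},\boldsymbol r_{k+1}\rangle\le F(\boldsymbol x)+\langle\boldsymbol e_{k+1},\boldsymbol r(\boldsymbol x)\rangle.\tag{A.15}
$$

Since $\boldsymbol e_{k+1}=W\boldsymbol e_k+c_k\boldsymbol r_{k+1}$, identity (A.10) turns this into

$$
\begin{aligned}
&\|\boldsymbol e_{k+1}\|^2-\|\boldsymbol e_k\|^2+2c_kF(\boldsymbol x_{k+1})+Q(\boldsymbol e_k)+c_k^2\|\boldsymbol r_{k+1}\|^2\\
&\qquad\le2c_kF(\boldsymbol x)+2c_k\langle\boldsymbol e_{k+1},\boldsymbol r(\boldsymbol x)\rangle.
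\end{aligned}\tag{A.16}
$$

Take $\boldsymbol x=\boldsymbol x^\star$, for which $J\boldsymbol r(\boldsymbol x^\star)=0$. By (A.11), (A.9) and Young's inequality, the right-hand side is at most $Q(\boldsymbol e_k)+Cc_k^2$. Hence

$$
\|\boldsymbol e_{k+1}\|^2+2c_kF(\boldsymbol x_{k+1})\le\|\boldsymbol e_k\|^2+Cc_k^2.\tag{A.17}
$$

We first show that $\|\boldsymbol e_k\|$ converges. This follows from (A.17) if $\sum_kc_k^2<\infty$, so assume otherwise. Decreasing $\beta$ if necessary, choose $\theta$ and $\nu$ with

$$
2\omega/\pi<1-\theta<\nu<2\beta<1.
$$

*Step 1: Blocks of iterations.* Split the iterations into consecutive blocks $I_n=[k_n,k_{n+1})$, with $k_1=0$, each as short as possible subject to $\kappa_n:=\sum_{k\in I_n}c_k^2\ge n^{-\nu}$. Put $T_n=t_{k_n}$. The estimates below concern large $n$.

We have $\sum_{k<K}c_k^2\le C(\log K)^{1-2\beta}$ and $1-\nu>1-2\beta$. Thus $\log k_n\ge n$ and $\kappa_n\le n^{-\nu}+c_{k_n}^2\le2n^{-\nu}$. For $k\ge k_n$, the hypothesis on $c_k$ gives $c_kt_{k+1}\le C(\log k)^{-2\beta}\le Cn^{-2\beta}$. It follows that

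$$
n^{-\nu}\le\kappa_n\le Cn^{-2\beta}\sum_{k\in I_n}\frac{c_k}{t_{k+1}}\le Cn^{-2\beta}\log\frac{T_{n+1}}{T_n}.
$$

We conclude that

$$
c_{k_n}\le C/T_n,\qquad T_n/T_{n+1}\le\exp(-n^{2\beta-\nu}/C).\tag{A.18}
$$

In particular, $\eta_n=n^2/T_n$ is eventually decreasing, and both $\eta_n$ and $nT_{n+1}\eta_{n+2}$ are summable.

*Step 2: Block averages.* Define

$$
\tilde{\boldsymbol x}^n=\frac1{\kappa_n}\sum_{k\in I_n}c_k^2\boldsymbol x_{k+1}\in X,\qquad\boldsymbol u^n=\frac1{\kappa_n}\sum_{k\in I_n}c_k(I-J)\boldsymbol e_k.
$$

By (A.17), $\|\boldsymbol e_k\|\le Cn$ for $k\le k_{n+1}$, and $\sum_{k\in I_n}c_kF(\boldsymbol x_{k+1})\le Cn$. As $c_k$ is non-increasing, summation by parts and (A.18) give

$$
\Big\|\sum_{k\in I_n}c_k(\boldsymbol e_{k+1}-\boldsymbol e_k)\Big\|\le Cnc_{k_n}\le Cn/T_n.\tag{A.19}
$$

Using $c_k\boldsymbol r_{k+1}=\boldsymbol e_{k+1}-\boldsymbol e_k+L\boldsymbol e_k$, the bound $1/\kappa_n\le n$, and convexity of $F$, we obtain

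$$
\|\boldsymbol r(\tilde{\boldsymbol x}^n)-L\boldsymbol u^n\|\le C\eta_n,\qquad F(\tilde{\boldsymbol x}^n)\le C\eta_n.\tag{A.20}
$$

Since $J\boldsymbol u^n=0$, we have $(1-\sigma)\|\boldsymbol u^n\|\le\|L\boldsymbol u^n\|$, so $\{\boldsymbol u^n\}$ is bounded.

*Step 3: Comparison with later blocks.* Sum (A.16) over $I_n$ with $\boldsymbol x=\tilde{\boldsymbol x}^m$, $m\ge n+2$. On the left,

$$
\begin{aligned}
\sum_{k\in I_n}\big[Q(\boldsymbol e_k)+c_k^2\|\boldsymbol r_{k+1}\|^2\big]&\overset{\text{(a)}}\ge\kappa_n\big[Q(\boldsymbol u^n)+\|\boldsymbol r(\tilde{\boldsymbol x}^n)\|^2\big]\\
&\overset{\text{(b)}}\ge2\kappa_n\langle\boldsymbol u^n,L\boldsymbol u^n\rangle-C\eta_n,
\end{aligned}
$$

where (a) is Jensen's inequality with weights $c_k^2/\kappa_n$, and (b) uses (A.20) and (A.9). By (A.19), (A.20) and $JL=0$, the right-hand sides of (A.16) sum to at most

$$
2\kappa_n\langle\boldsymbol u^n,L\boldsymbol u^m\rangle+C\eta_n+CnT_{n+1}\eta_{n+2}.
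$$

Let $a_n$ be the infimum of $\langle\boldsymbol u^n,L(\boldsymbol u^m-\boldsymbol u^n)\rangle$ over $m=n+2,n+4,\dots$. We have shown that

$$
\|\boldsymbol e_{k_{n+1}}\|^2-\|\boldsymbol e_{k_n}\|^2\le4n^{-\nu}\max\{a_n,0\}+C\eta_n+CnT_{n+1}\eta_{n+2}.\tag{A.21}
$$

Proposition 1, applied to the even and odd subsequences, gives $\sum_{n\le M}\max\{a_n,0\}\le CM^{1-\theta}$. Since $\nu>1-\theta$, summing over dyadic ranges shows that the right-hand side of (A.21) is summable. Hence $\|\boldsymbol e_{k_n}\|^2$ converges.

For $k\in I_n$, (A.17) gives

$$
\|\boldsymbol e_{k_{n+1}}\|^2-C\kappa_n\le\|\boldsymbol e_k\|^2\le\|\boldsymbol e_{k_n}\|^2+C\kappa_n.
$$

Thus $\|\boldsymbol e_k\|$ converges, for every choice of $\lambda^\star$.

*Step 4: Identifying the limit.* By (3), $r_{i,k+1}$ is a supergradient of $\varphi_i$ at $\lambda_{i,k+1}$. With (A.10), this gives

$$
2c_k\Big(f^\star-\sum_i\varphi_i(\lambda_{i,k+1})\Big)\le-2c_k\langle\boldsymbol e_{k+1},\boldsymbol r_{k+1}\rangle\le\|\boldsymbol e_k\|^2-\|\boldsymbol e_{k+1}\|^2.
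$$

As $\sum_kc_k=\infty$, it follows that $\limsup_k\sum_i\varphi_i(\lambda_{i,k})\ge f^\star$. The multipliers are bounded and reach consensus, so along some subsequence they converge to a dual solution. Choosing this solution as $\lambda^\star$ yields $\boldsymbol e_k\to0$.

The primal statement now follows as in [1]. By (5), the limit points of $\hat{\boldsymbol x}_k$ are feasible. By (A.15) with $\boldsymbol x=\boldsymbol x^\star$, we have $F(\boldsymbol x_k)\to0$, and convexity gives $F(\hat{\boldsymbol x}_k)\to0$. The limit points are therefore optimal. □

### Proof of Theorem 2 (Non-Convergence)

*Step 1: Stages and epochs.* Choose $1-2\omega/\pi<\theta<\alpha<1-2\beta$, and take $\boldsymbol u$ and $Y_i$ from Proposition 2. Fix $n_1\ge2$ so that $s_n=1-\sum_{j\ge n}j^{-\alpha/\theta}\ge0$ for $n\ge n_1$. For these $n$, set $\boldsymbol u^n=\boldsymbol u(s_n)$ and $\boldsymbol\rho^n=L\boldsymbol u^n$. Define also

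$$
a_n=n^{-\alpha},\qquad\gamma_n=1/n!,\qquad\epsilon_n=a_n\gamma_n/6.
$$

Then $a_n=(s_{n+1}-s_n)^\theta$ and $\epsilon_{n-1}\ge n\epsilon_n$.

Let $K_n$ be the first index with $c_k<\gamma_n$, and put $T_n=t_{K_n}\ge\gamma_nK_n$. *Stage $n$* consists of the iterations $K_{n-1}\le k<K_n$, on which $\gamma_n\le c_k<n\gamma_n$.

For large $n$, the hypothesis on $c_k$ gives $\gamma_n^2K_n\ge(\log K_n)^{-2\beta}/C$. Either $K_n\ge\gamma_n^{-2}$ or $\log K_n\le2n\log n$. In both cases,

$$
\epsilon_nT_n\ge n^{-\alpha}(n\log n)^{-2\beta}/C.
$$

Since $\alpha+2\beta<1$, the series $\sum_n\epsilon_nT_n$ diverges. As $\epsilon_{n+1}\le\epsilon_n/2$, so does $\sum_n\epsilon_n(T_n-T_{n-1})$.

We can therefore choose integers $n_1\le n_1'<n_2\le n_2'<\cdots$ and $j_l\ge l$, in the order $n_l'$, $j_l$, $n_{l+1}$, such that

$$
\sum_{n=n_l}^{n_l'}\epsilon_n(T_n-T_{n-1})\ge l,\tag{A.22a}
$$

$$
c_{j_l}\le\epsilon_{n_l'}/l,\qquad T_{n_{l+1}-1}\ge t_{j_l}+1,\tag{A.22b}
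$$

$$
\epsilon_{n_{l+1}}T_{n_l'}\le1.\tag{A.22c}
$$

*Epoch $l$* is the union of stages $n_l,\dots,n_l'$.

*Step 2: The problem.* Let $Z_i\subset\mathbb R^q\times\mathbb R\times\mathbb R$ be the closed convex hull of $Y_i\times\{(0,0)\}$ and of the points

$$
P_i^n=\big(\rho_i^n,\ (-1)^l\epsilon_n,\ \epsilon_n\big),\qquad n_l\le n\le n_l',\quad l\ge1.
$$

Agent $i$ chooses $x_i=(\xi_i,v_i,\chi_i,\psi_i)$ in $X_i=Z_i\times[-1,1]$, and

$$
f_i(x_i)=2\chi_i+|\psi_i|,\qquad A_ix_i=(\xi_i,\ v_i+\psi_i),\qquad b=0.
$$

The sets $X_i$ are convex and compact, and $|v_i|\le\chi_i\le1/6$ on them. The problem is strictly feasible because $A_iX_i\supset Y_i\times[-1,1]$.

Write $\lambda=(y,z)\in\mathbb R^q\times\mathbb R$. Restricting the minimum in (1) to $\xi_i\in Y_i$ and $v_i=\chi_i=0$ gives

$$
\sum_i\varphi_i(y,z)\le-\|y\|/C-N\max\{|z|-1,0\}.
$$

On the other hand, $\varphi_i(0,z)=0$ for $|z|\le1$. Assumptions 1 and 2 thus hold, and the dual optimal set is $\{0\}\times[-1,1]$.

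Consider now any run of (2). A bar will denote the mean over the agents.

*Step 3: Confinement.* If $z_{i,k+1}>1$, then (3) forces $\psi_{i,k+1}=-1$. Hence

$$
\max_iz_{i,k+1}\le\max\{1,\ \max_iz_{i,k}-c_k/2\}.
$$

The same holds for $-z$, so $|z_{i,k}|\le1$ for all $i$ and all large $k$. We consider only such $k$ from now on.

By (3), $(\xi_{i,k},v_{i,k},\chi_{i,k})$ minimizes over $Z_i$ the linear function

$$
\langle y_{i,k},\xi\rangle+z_{i,k}v+2\chi,\qquad\text{where}\quad\chi\le z_{i,k}v+2\chi\le3\chi.\tag{A.23}
$$

Since $0\in\operatorname{int}\sum_iY_i$, there is $\varrho>0$ such that every $\boldsymbol y$ admits $\boldsymbol\xi\in\prod_iY_i$ with $\langle J\boldsymbol y,\boldsymbol\xi\rangle\le-\varrho\|J\boldsymbol y\|$. Comparing with this point in (A.23), and using (A.11) for the $y$ coordinates, we get

$$
\langle\boldsymbol y_{k+1},\boldsymbol\xi_{k+1}\rangle\le-\varrho\|\boldsymbol y_{k+1}\|+C\|(I-J)\boldsymbol y_k\|+Cc_k.
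$$

Then (A.10), (A.9) and Young's inequality give

$$
\|\boldsymbol y_{k+1}\|^2+2\varrho c_k\|\boldsymbol y_{k+1}\|\le\|\boldsymbol y_k\|^2+Cc_k^2.
$$

For a sufficiently large constant $C_1$, this implies

$$
\|\boldsymbol y_{k+1}\|\le\max\{C_1c_k,\ \|\boldsymbol y_k\|-\varrho c_k/2\}.
$$

By induction, $\|\boldsymbol y_k\|\le\max\{C_1c_j,\ \|\boldsymbol y_j\|-\varrho(t_k-t_j)/2\}$ for $k\ge j$. Thus $\boldsymbol y_k\to0$ and, for all large $j$,

$$
\|\boldsymbol y_k\|\le C_1c_j\qquad\text{whenever }t_k\ge t_j+1.\tag{A.24}
$$

*Step 4: Direction of the drift.* Let $k$ belong to epoch $l$, with $l$ large. By (A.22b) and (A.24), $\|\boldsymbol y_{k+1}\|\le C_1\epsilon_{n'_{l-1}}/(l-1)$. Consequently, at iterate $k+1$, each point $P_i^n$ from an earlier epoch has a strictly larger value in (A.23) than the points of $Y_i\times\{(0,0)\}$.

A minimizer over $Z_i$ is a convex combination of minimizers over the closure of its generating set. That closure adds only points with $v=\chi=0$. The points of epoch $l$ have $(-1)^lv=\chi$, and those of later epochs have $|v|=\chi\le\epsilon_{n_{l+1}}$. Therefore

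$$
(-1)^l\bar v_{k+1}\ge\bar\chi_{k+1}-2\epsilon_{n_{l+1}}.\tag{A.25}
$$

*Step 5: Size of the drift.* Fix a stage $n$ of a late epoch. Every $(\xi,v,\chi)\in Z_i$ satisfies

$$
\langle u_i^n,\xi-\rho_i^n\rangle\ge a_n(1-\chi/\epsilon_n).\tag{A.26}
$$

It suffices to check this linear inequality on the generating set. For $Y_i\times\{(0,0)\}$ and for $P_i^m$ with $m>n$, it follows from (7). For $P_i^n$ it is an equality. For $P_i^m$ with $m<n$, the left-hand side is uniformly bounded, while the right-hand side is at most $n^{-\alpha}(1-n)$, which tends to $-\infty$.

For $k$ in stage $n$, comparison with $P_i^n$ in (A.23) gives

$$
\langle y_{i,k+1},\xi_{i,k+1}-\rho_i^n\rangle\le3\epsilon_n\le a_nc_k/2.\tag{A.27}
$$

Since $\boldsymbol\rho^n=L\boldsymbol u^n$, the update of $\boldsymbol y$ can be written as

$$
\boldsymbol y_{k+1}-c_k\boldsymbol u^n=W(\boldsymbol y_k-c_k\boldsymbol u^n)+c_k(\boldsymbol\xi_{k+1}-\boldsymbol\rho^n).
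$$

Applying (A.10), (A.26) and (A.27), we obtain

$$
Na_nc_k^2\Big(1-\frac{2\bar\chi_{k+1}}{\epsilon_n}\Big)\le\|\boldsymbol y_k-c_k\boldsymbol u^n\|^2-\|\boldsymbol y_{k+1}-c_k\boldsymbol u^n\|^2.\tag{A.28}
$$

Split the stage into at most $n$ intervals, on each of which $\gamma\le c_k<2\gamma$ for some $\gamma\le1$. From an interval starting at $j$, discard the indices with $t_k<t_j+1$. Their coefficients sum to at most $2$. On the remaining interval $S$, (A.24) gives $\|\boldsymbol y_k\|\le C\gamma$.

Replacing $c_k$ by $c_{k+1}$ in the last norm of (A.28) changes its square by at most $C\gamma(c_k-c_{k+1})$. The right-hand sides therefore sum over $S$ to at most $C\gamma^2$. Hence

$$
\gamma\sum_{k\in S}c_k\le\sum_{k\in S}c_k^2\le\frac{4\gamma}{\epsilon_n}\sum_{k\in S}c_k\bar\chi_{k+1}+\frac{C\gamma^2}{a_n}.
$$

Multiply by $\epsilon_n/(4\gamma)$ and add over the intervals. Since $\bar\chi\ge0$ and $\epsilon_n\le\epsilon_n/a_n\le\gamma_n$, this yields

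$$
\sum_{k\in\text{stage }n}c_k\bar\chi_{k+1}\ge\frac{\epsilon_n}4(T_n-T_{n-1})-Cn\gamma_n.
$$

The last term is summable in $n$. Combining this bound with (A.25), (A.22a) and (A.22c) gives, for all large $l$,

$$
(-1)^l\sum_{k\in\text{epoch }l}c_k\bar v_{k+1}\ge l/4-C.\tag{A.29}
$$

*Step 6: Conclusion.* Suppose that $\limsup_k\bar z_k<1$. By consensus, $z_{i,k}<1$ for all $i$ and all large $k$, and then (3) forces $\psi_{i,k}\ge0$. Since

$$
\bar z_{k+1}=\bar z_k+c_k(\bar v_{k+1}+\bar\psi_{k+1}),
$$

(A.29) shows that $\bar z$ increases by at least $l/4-C$ during each late even epoch $l$. This contradicts $|\bar z_k|\le1$. Hence $\limsup_k\bar z_k=1$. The odd epochs give $\liminf_k\bar z_k=-1$ in the same way.

As $\bar z_{k+1}-\bar z_k\to0$, every point of $[-1,1]$ is a limit point of $\bar z_k$. Together with $\boldsymbol y_k\to0$ and consensus, this shows that the set of limit points of each $\{\lambda_{i,k}\}_{k\ge0}$ is $\{0\}\times[-1,1]$. □
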